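# Sobolev Descent Converges Globally and Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Sobolev Descent and its unbalanced version, particle algorithms that move a source distribution toward a target along a gradient-penalized kernel critic. Their known guarantees rest on conditions imposed along the trajectory. We remove these conditions on the torus, in every dimension, for Gaussian and high-order Matérn kernels and for smooth positive densities that need not be close to each other. With a small fixed regularization, the mean-field flow converges to the target, and we determine its exact worst-case rate. We then analyze the algorithm itself, with $N$ samples, $n$ particles and a constant step size. For $d\ge3$ and targets of Sobolev smoothness $\beta>d/2+2$, $O(\log N)$ steps with a decreasing regularization reach Wasserstein error $O(N^{-(\beta+1)/(2\beta+d)}+n^{-1/d})$. Both terms are optimal. These results hold with or without the reaction step. With reaction, we also prove a finite-particle bound, uniform in time, for every bounded target density. The main tool is a Lyapunov function that adds a transport cost to the squared MMD divided by the regularization.

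## 1 Introduction

MMD flows [3] and Sobolev Descent [2] transport particles along the gradient of a critic, which is refitted at each step to separate the particles from the data. In Sobolev Descent the critic carries a gradient penalty, which makes the method a tractable model of regularized GAN training. Mroueh and Rigotti [1] added a reaction step that reweighs the particles, and obtained Unbalanced Sobolev Descent (USD).

These flows decrease the Maximum Mean Discrepancy (MMD), but this does not show that they reach the target. In [1, 2], convergence is deduced from strict descent at every measure other than the target. For a characteristic kernel and a target with a density, that condition fails: the flow creates no atoms, so it cannot improve on a best $n$-atom approximation. The recent rates of Tian et al. [4] assume a source condition at all times and leave a residual error. An unconditional proof has to show that the dynamics itself avoids degenerate states.

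In this paper we give such a proof for smooth positive densities, and carry it through to the algorithm that is actually run.

- With a small fixed regularization, the flow converges to the target at a rate that we determine up to constants (Theorem 1).
- With finitely many samples, particles and steps, the algorithm is a minimax optimal estimator in Wasserstein distance, and the density it generates is minimax optimal in Sobolev norms. A logarithmic number of critic solves suffices (Theorems 2 and 3).
- With reaction, a quantitative guarantee holds for targets that are neither smooth nor positive (Theorem 4).

The proof of Theorems 1–3 has two parts. Far from the target, a Lyapunov function forces the flow to follow the mixture path between source and target. Near the target, we show that the algorithm corrects one band of frequencies after another, and creates little error at the frequencies it has not yet reached.

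## 2 Kernel Sobolev Descent on the Torus

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\|f\|_a^2=\sum_\xi\langle\xi\rangle^{2a}|\hat f(\xi)|^2$ define the norm of $H^a$. Let $P_r$ be the projection on the frequencies $\langle\xi\rangle\le r$, and $Q_r=1-P_r$. The mass of a positive measure $q$ is $|q|$, and
$$W(q,q')=W_2\big(q/|q|,\,q'/|q'|\big)+\big||q|-|q'|\big|.$$
On probability measures $W$ is the Wasserstein-2 distance.

### 2.1 Critic, Flow and Particle Algorithm

Let $\kappa$ be a translation-invariant kernel with positive Fourier coefficients. Its RKHS $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum|\hat f(\xi)|^2/\hat\kappa(\xi)$. Write $\mu(q)\in\mathcal H$ for the mean embedding, so that $\mathrm{MMD}(p,q)=\|\mu(p)-\mu(q)\|_{\mathcal H}$.

Fix a reaction rate $\alpha\ge0$ and $\gamma\in\{0,1\}$. If $\alpha=0$ or $\gamma=1$, we are in the *conservative case*, and all measures have mass one. Otherwise source and target may have different masses. Set
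$$\mathcal A_q(u,f)=\int\nabla u\cdot\nabla f\,dq+\alpha\Big(\int uf\,dq-\gamma\int u\,dq\int f\,dq\Big),$$
and let $A_qu$ be the functional $\mathcal A_q(u,\cdot)$.

**Definition 1 (Sobolev-Fisher Critic [1]).** For $\lambda>0$, the critic between data $\hat p$ and a measure $q$ is the unique $u\in\mathcal H$ such that
$$\mathcal A_q(u,f)+\lambda\langle u,f\rangle_{\mathcal H}=\int f\,d(\hat p-q)\qquad\text{for all }f\in\mathcal H.\tag{1}$$

With $u(t)$ the critic at $q(t)$, the continuous descent is
$$\partial_tq=A_qu=-\operatorname{div}(q\nabla u)+\alpha\Big(u-\gamma\int u\,dq\Big)q.\tag{2}$$
The case $\alpha=0$ is Sobolev Descent, and $\alpha>0$ is USD.

Let $g$ be the source density and $p$ the target density. The algorithm receives approximations $\hat q$ and $\hat p$, typically atomic, with $|\hat q|=|g|$ and $|\hat p|=|p|$. One advection-reaction step along a function $h$ is
$$\mathsf S_hq=\Big(\int e^{\alpha h}dq\Big)^{-\gamma}(\mathrm{id}+\nabla h)_\#(e^{\alpha h}q).$$
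With step size $\varepsilon$, and $u_\ell$ the critic between $\hat p$ and $q_\ell$, we iterate
$$q_{\ell+1}=\mathsf S_{\varepsilon u_\ell}q_\ell,\quad q_0=\hat q,\qquad\qquad g_{\ell+1}=\mathsf S_{\varepsilon u_\ell}g_\ell,\quad g_0=g.\tag{3}$$
The sequence $q_\ell$ is the weighted kernel algorithm of [1], with reaction step size $\alpha\varepsilon$. The *generated density* $g_\ell$ describes fresh source points sent through the learned steps. It plays no part in training. We write $\eta=W(\hat q,g)$.

### 2.2 Kernels, Targets and Resolution

Except in Section 5, we fix $\beta>d/2+2$ and $M\ge2$ and assume the following.

**A1.** The source $g$ is smooth and positive. The target belongs to $\mathcal P=\{p:\|p\|_\beta\le M,\ p\ge1/M\}$, with mass one in the conservative case.

**A2.** $\hat\kappa(\xi)\asymp\langle\xi\rangle^{-2}\Lambda(\langle\xi\rangle)$, where $\Lambda$ is continuous and positive on $[1,\infty)$ and $r^{2m}\Lambda(r)$ is nonincreasing for some integer $m>3(\beta+1)$.

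The Matérn kernel of order $s$, with $\hat\kappa(\xi)\asymp\langle\xi\rangle^{-2s}$, satisfies A2 with $\Lambda(r)=r^{2-2s}$ when $s\ge3\beta+5$. A periodized Gaussian kernel of any bandwidth satisfies A2 for every $m$, with $\Lambda(r)=r^2e^{-cr^2}$ for large $r$.

A critic with $\lambda=\Lambda(R)$ resolves frequencies up to about $R$. The corresponding norms are
$$\|f\|_{(R)}^2=\|f\|_1^2+\Lambda(R)\|f\|_{\mathcal H}^2,\qquad\|y\|_{*,R}=\sup\{y(f):\|f\|_{(R)}\le1\}.\tag{4}$$
The dual norm is finite on atomic measures, increases with $R$, and is at most $\|y\|_{-1}$.

## 3 Global Convergence of Continuous Sobolev Descent

In this section $q(0)=g$ and $\hat p=p$. All proofs are in the Supplementary Material.

### 3.1 The Flow Follows the Mixture Path

Formally, at $\lambda=0$ equations (1) and (2) give the mixture $\bar q(t)=e^{-t}g+(1-e^{-t})p$. A direct perturbation argument around this path loses a derivative. We couple $q$ and $\bar q$ through their characteristics, call $D^2$ the cost of this coupling, and use
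$$\mathcal E^2=D^2+\lambda^{-1}\mathrm{MMD}^2(q,\bar q).\tag{5}$$
The error of the critic enters the derivatives of the two terms with opposite signs, and cancels to first order.

**Proposition 1 (Tracking).** Let $\lambda=\Lambda(R)$ with $R$ large enough, and let $T=\lceil\beta\log R\rceil$. With $C$ independent of $R$ and of $p\in\mathcal P$,
$$\sup_{t\le T}\|q(t)-\bar q(t)\|_{*,R}\le CR^{-\beta},\qquad\int_0^T\|u\|_{C^2}\,dt\le C,\qquad\int_0^T\|u\|_{m+1}\,dt\le CR^{m+1-\beta}\log R.$$

### 3.2 Convergence at a Fixed Regularization

After this phase the flow keeps improving, and no bias remains.

**Theorem 1 (Global Convergence and Exact Rate).** Suppose that the kernel is either

- Matérn of order $s\ge3\beta+5$, in which case put $R(t)=t^{1/(2s-2)}$; or
- Gaussian, with $\beta>d/2+6$, in which case put $R(t)=\sqrt{\log t}$.

There is $\lambda_*>0$ such that, for every fixed $\lambda\in(0,\lambda_*]$ and all large $t$,
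$$\sup_{p\in\mathcal P}W(q(t),p)\asymp R(t)^{-\beta-1},\qquad\sup_{p\in\mathcal P}\|q(t)-p\|_a\le CR(t)^{a-\beta}\quad(-1\le a\le\beta).$$
The constants may depend on $\lambda$. In particular, the density $q(t)$ converges uniformly to $p$.

**Remarks.** a) Every smooth positive target lies in some class $\mathcal P$, however far it is from the source. Only $\lambda_*$ and the constants depend on $M$. b) The rate does not depend on $\alpha$. The steeper instantaneous descent found in [1] therefore leaves the worst-case asymptotic rate on $\mathcal P$ unchanged.

## 4 Discrete Time Sobolev Descent Is Minimax Optimal

Running for a time $T$ at regularization $\lambda$ resolves the frequencies up to the $R$ with $\Lambda(R)=\lambda/T$. This lets us treat constant and decreasing regularization together.

**Definition 2 (Admissible Schedule).** Given $\nu>0$, an integer $K\ge8$ and $R_0\ge2$, put $R_j=K^jR_0$. Let $1/\varepsilon$ be an integer. Stage $j$ consists of $T_j/\varepsilon$ steps of (3) with regularization $\lambda_j$. The schedule is admissible if $\lambda_0=\Lambda(R_0)$, $T_0=\lceil\beta\log R_0\rceil$, and for $j\ge1$ the $T_j$ are integers with
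$$K\le T_j\le\exp(R_j^\nu),\qquad\Lambda(R_j)\le\lambda_j/T_j\le2\Lambda(R_j).\tag{6}$$

The *annealed* schedule has $T_j=K$ and $\lambda_j=K\Lambda(R_j)$ for $j\ge1$. The *constant* schedule has $\lambda_j=\lambda_0$ and $T_j=\lfloor\lambda_0/\Lambda(R_j)\rfloor$.

**Theorem 2 (Convergence Down to the Level of the Noise).** Let $\nu>0$ and $\sigma\in(0,1]$ satisfy
$$\beta>\frac d2+2+2\nu+\sigma,\qquad m':=\frac{m\sigma}{\sigma+\nu}>3(\beta+1).\tag{7}$$
There are $K$ and $R_*$ such that, for each $R_0\ge R_*$, there are constants $\varepsilon_0,c\in(0,1]$ and $C$ with the following property. Let $p\in\mathcal P$, and run (3) with an admissible schedule and $\varepsilon\le\varepsilon_0$. Suppose that for some $J\ge1$
$$\|\hat p-p\|_{*,R_J}+\eta\le cR_J^{-\beta-1}.\tag{8}$$
Then every iterate of every stage $j\in\{1,\dots,J\}$ satisfies $C^{-1}\le g_\ell\le C$ and, for $-1\le a\le\beta$ and $r\ge R_j$,
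$$W(q_\ell,p)\le CR_j^{-\beta-1},\qquad\|g_\ell-p\|_a\le CR_j^{a-\beta},\qquad\|Q_rg_\ell\|_{-1}\le C(R_j/r)^{m'}R_j^{-\beta-1}.\tag{9}$$

This statement is deterministic. Applying it to an empirical measure gives our main result.

**Theorem 3 (Minimax Optimality in Logarithmically Many Steps).** Assume A1, A2 and $d\ge3$. There are an annealed schedule, a step size $\varepsilon$ and a constant $C$, independent of $p$, $N$ and $\hat q$, with the following property. Let $p\in\mathcal P$, let $x_1,\dots,x_N$ be i.i.d. with law $p/|p|$, where $N\ge2$, and let $\hat p=\frac{|p|}N\sum_i\delta_{x_i}$. Put
$$\delta=N^{-\frac{\beta+1}{2\beta+d}}+\eta.$$
There is $L\le C\log N$, determined by $N$ and $\eta$, such that with probability at least $1-1/N$,
$$W(q_L,p)\le C\delta,\qquad\|g_L-p\|_a\le C\delta^{\frac{\beta-a}{\beta+1}}\quad(-1\le a\le\beta).$$
Over $\mathcal P$, no estimator improves on the order $N^{-(\beta+1)/(2\beta+d)}$ in $W$, or on the order $N^{-(\beta-a)/(2\beta+d)}$ in $H^a$.

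**Remarks.** a) Placing $n$ particles on a grid, each carrying the $g$-mass of its cell, gives $\eta\le Cn^{-1/d}$. This term is also optimal. Since $p$ is bounded, $n$ balls of radius $cn^{-1/d}$ contain at most half of its mass, so every $n$-atom measure is at distance $\gtrsim n^{-1/d}$ from $p$. b) With enough particles, the output is much closer to $p$ than the training sample, whose error is at least of order $N^{-1/d}$. The descent thus generalizes. Its generated density has $L^2$ error $O(N^{-\beta/(2\beta+d)})$.

**Computational Complexity.** By the representer theorem, each critic is found by solving a linear system of size $O(nd)$. Full statistical accuracy needs $n\asymp N^{d(\beta+1)/(2\beta+d)}$. In fixed dimension, the number of kernel evaluations and exact arithmetic operations is therefore polynomial in $N$.

## 5 What the Reaction Step Adds

The proofs above use the smoothness of the target to control the transport. With reaction we can do without it, at the price of a weaker conclusion.

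**Theorem 4 (Bounded Targets).** Let $\alpha,\lambda>0$, and let the kernel be Matérn of integer order $s>d/2+2$. Let $g$ and $p$ be measurable, with $1/M\le g\le M$ and $0\le p\le M$. Let $q(t)$ solve (2) with data $\hat p$ and $q(0)=\hat q$, and suppose that
$$\delta:=\sqrt{\lambda/\alpha}+\mathrm{MMD}(\hat q,g)+\mathrm{MMD}(\hat p,p)\le1.$$
Then for all $t\ge0$,
$$\mathrm{MMD}(q(t),p)\le e^{-t}\,\mathrm{MMD}(g,p)+C\delta^\vartheta,$$
where $C$ and $\vartheta\in(0,1]$ depend only on $d$, $M$ and the kernel. If $p\ge1/M$, one can take $\vartheta=1$.

The target may be discontinuous, and its support may be disconnected. For i.i.d. particles and samples, the expectation of $\delta$ is $O(\sqrt{\lambda/\alpha}+n^{-1/2}+N^{-1/2})$. We do not know whether a comparable bound holds for $\alpha=0$.

## 6 Relation to Previous Work

Table 1 in Appendix A compares the closest convergence results. The algorithms, the decrease of the MMD and the formal exponential decay at $\lambda=0$ come from [1, 2]. Tian et al. [4] prove exponential decay for Sobolev Descent up to a residual, which they quantify under a source condition along the trajectory. The analysis of the related DrMMD flow [5] uses a condition of the same kind.

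For the plain MMD flow, global convergence is known for the Coulomb kernel [6, 8] and, for a wide class of kernels, when the target is uniform [7]. For the $\dot H^{-s}$ discrepancy with $s>1$, Chizat et al. [6] obtain the Matérn exponent of Theorem 1, for targets in $H^{\beta+s}$ and sources in $H^\beta$ that start close to the target. Theorem 1 shows that the gradient penalty makes this rate global. Stéphanovitch and Aamari [13] study the slowdown caused by a fixed scale, and its removal, in the population dynamics of drifting models.

The minimax rate in $W_2$ is due to Niles-Weed and Berthet [9], who attain it with a wavelet estimator. Optimal or nearly optimal rates are known for GANs [10, 11] and diffusion models [12], for exact minimizers of the training objective. To our knowledge, Theorem 3 is the first minimax guarantee for a critic-driven particle method that includes the training dynamics.

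Several ideas in the proofs are borrowed. Transport along the mixture path is Moser's construction [14]. Comparing a rough solution with a smooth one through a kernel energy is the modulated energy method [15]; what we add is the cancellation in (5). Near the target, (3) is a Levenberg–Marquardt iteration for an ill-posed problem [16], and we balance small weak norms against growing strong norms as in Nash–Moser schemes [17]. Lemma 4 uses a stopping radius in the style of Fefferman and Phong [18], and is related to sampling inequalities for scattered points [19].

## 7 Conclusion

We proved that Sobolev Descent, balanced or unbalanced, converges to smooth positive targets with no condition on its trajectory. Its finite version attains the optimal statistical and quantization errors in logarithmically many steps. The results concern kernel critics on the torus, and we have not tracked how the constants grow with the dimension. Minimax rates for $\beta\le d/2+2$, singular targets and neural critics are not covered.

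---

# Supplementary Material

## A Summary Table

| Result | Dynamics | Main restriction | Conclusion |
|---|---|---|---|
| [1, 2] | $\alpha\ge0$ | strict descent assumed | $\mathrm{MMD}\to0$ |
| [4] | $\alpha=0$ | source condition along the trajectory | MMD decay up to a residual |
| [6], $s>1$ | MMD flow | source close to a smooth positive target | polynomial rate |
| [7] | MMD flow | uniform target | $\mathrm{MMD}^2=o(1/t)$ |
| Theorems 1–3 | $\alpha\ge0$ | smooth positive densities, small $\lambda$ | exact rate; minimax finite algorithm |
| Theorem 4 | $\alpha>0$ | bounded target density | MMD bound, uniform in time |

Table 1: Convergence results for Sobolev Descent and for MMD flows beyond the Coulomb kernel.

## B Auxiliary Lemmas

Constants may depend on $d,\alpha,\beta,M,m,g$ and the kernel. Unless stated otherwise, they do not depend on $p\in\mathcal P$, $R$, $\lambda$, $\varepsilon$ or the number of steps.

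Let $\mathcal V$ be the zero-mean subspace of $H^1$ in the conservative case, and $H^1$ otherwise. Testing (1) with $f=1$ shows that critics lie in $\mathcal V$. If a density $\varrho$ lies between two positive constants, then $\mathcal A_\varrho(f,f)\asymp\|f\|_1^2$ on $\mathcal V$. Hence $A_\varrho$ is an isomorphism from $\mathcal V$ onto $H^{-1}$, or onto its zero-mean subspace in the conservative case. For two such densities, the comparison between $W_2$ and $\dot H^{-1}$ [20] gives
$$W(\varrho,\varrho')\asymp\|\varrho-\varrho'\|_{-1}.\tag{10}$$

We say that a measure $q$ is *$\zeta$-close* to $\varrho$ if
$$\Big|\int F\,d(q-\varrho)\Big|\le\zeta\|F\|_1+\zeta^2\|F\|_{C^2}\qquad\text{for all }F\in C^2.\tag{11}$$

**Lemma 1 (Estimates at Resolution $R$).** Let $R\ge1$ and $u,f\in\mathcal H$.

(a) We have $\|f\|_{1+a}\le CR^a\|f\|_{(R)}$ for $0\le a\le m$, and $\|f\|_{C^k}\le CR^{k-1+d/2}\|f\|_{(R)}$ for $k=1,2,3$. If $f=P_Rf$, then $\Lambda(R)\|f\|_{\mathcal H}^2\le CR^{-2m}\|f\|_{m+1}^2$.

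(b) Let $q$ be $\zeta$-close to a density $\varrho\le C$, with $\zeta R^{1+d/2}\le1$. Then $\|q-\varrho\|_{*,R}\le C\zeta$ and $\int(|\nabla u|^2+u^2)\,dq\le C\|u\|_{(R)}^2$. Moreover,
$$|(\mathcal A_q-\mathcal A_\varrho)(u,f)|\le C\zeta R\,\min\big\{R^{d/2}\|u\|_{(R)},\ \|u\|_{C^3}\big\}\,\|f\|_{(R)}.$$

(c) For $r\ge1$ there is a Fourier multiplier $0\le\chi_r\le1$ with $\chi_rP_r=P_r$, $Q_{2r}\chi_r=0$, and $\|[A_p,\chi_r]\|_{H^1\to H^{-1}}\le C/r$.

*Proof.* (a) By A2, $\Lambda(R)/\Lambda(r)$ is at least $(r/R)^{2m}$ for $r\ge R$, and at most $(r/R)^{2m}$ for $r\le R$. The second fact gives the last claim. The first gives
$$\|f\|_{(R)}^2\ge c\sum_\xi\langle\xi\rangle^2\max(1,\langle\xi\rangle/R)^{2m}|\hat f(\xi)|^2.\tag{12}$$
The Sobolev bounds follow. So do the $C^k$ bounds, by Cauchy–Schwarz applied to $\sum\langle\xi\rangle^k|\hat f(\xi)|$.

(b) The first bound is (11) combined with (a). For $F=\nabla u\cdot\nabla f$ or $F=uf$, the Leibniz rule and (a) give
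$$\|F\|_1\le CR\,U\|f\|_{(R)},\qquad\|F\|_{C^2}\le CR^{2+d/2}\,U\|f\|_{(R)},$$
where $U$ is the minimum in the statement. Insert these in (11) and use $\zeta R^{1+d/2}\le1$. The product of means in $\mathcal A$ changes by at most $C\zeta U\|f\|_{(R)}$, by (11) applied to $u$ and to $f$. Taking $f=u$ gives the second bound.

(c) Take the symbol $\chi(\xi/r)$, with $\chi$ smooth, even, equal to one on the unit ball and supported in the ball of radius $3/2$. Its convolution kernel has first absolute moment $O(1/r)$. Since $p$ is Lipschitz, the commutator of $\chi_r$ with multiplication by $p$ has norm $O(1/r)$ on $L^2$, and $\|p-\chi_rp\|_0\le C/r$. As $\chi_r$ commutes with derivatives, these two bounds cover all terms of $A_p$. ∎

**Lemma 2 (Smooth Steps).** Let $h_i\in H^{m+1}$ satisfy $\|h_i\|_{C^2}\le1/2$ and $\sum_i\|h_i\|_{C^2}\le S$. Let $g_{i+1}=\mathsf S_{h_i}g_i$ and $q_{i+1}=\mathsf S_{h_i}q_i$, starting from $g$ and $\hat q$. With constants that also depend on $S$:

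(a) $C^{-1}\le g_\ell\le C$ and $\|g_\ell\|_{m-1}\le C\big(1+\sum_{i<\ell}\|h_i\|_{m+1}\big)$.

(b) $q_\ell$ is $C\eta$-close to $g_\ell$, and $W(q_\ell,g_\ell)\le C\eta$.

(c) For $h=h_\ell$ and $\varrho_\tau=\mathsf S_{\tau h}g_\ell$ with $0\le\tau\le1$, we have $\|\varrho_\tau-g_\ell\|_{-1}\le C\|h\|_1$ and
$$\|g_{\ell+1}-g_\ell-A_ph\|_{-1}\le C\|h\|_{C^1}\sup_\tau\|\varrho_\tau-p\|_0+C\|h\|_{C^2}\|h\|_1.$$

*Proof.* (a) Each map $\mathrm{id}+\nabla h_i$ is a diffeomorphism. Its Jacobian, the weight and the normalization are all $\exp(O(\|h_i\|_{C^2}))$. This gives the pointwise bounds.

For the Sobolev bound we use the calculus inequalities [21, Lemma 3.4]. For an integer $k\ge1$ and any derivative $\partial$ of order at most $k$,
$$\|fh\|_k\le C(\|f\|_\infty\|h\|_k+\|f\|_k\|h\|_\infty),\qquad\|\partial(fh)-f\partial h\|_0\le C(\|\nabla f\|_\infty\|h\|_{k-1}+\|f\|_k\|h\|_\infty).$$
The field $V_\tau=\nabla h\circ(\mathrm{id}+\tau\nabla h)^{-1}$ solves $\partial_\tau V+V\cdot\nabla V=0$, with $\|\nabla V\|_\infty\le C\|h\|_{C^2}$. The commutator inequality and an integration by parts give $\frac d{d\tau}\|V\|_m\le C\|\nabla V\|_\infty\|V\|_m$. Hence $\|V_\tau\|_m\le C\|h\|_{m+1}$.

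The pushforward of a density by $\mathrm{id}+\tau\nabla h$ solves $\partial_\tau\varrho+\operatorname{div}(\varrho V)=0$. In the same way,
$$\tfrac d{d\tau}\|\varrho\|_{m-1}\le C\big(\|\nabla V\|_\infty\|\varrho\|_{m-1}+\|V\|_m\|\varrho\|_\infty\big).$$
Multiplication by $e^{\alpha h}$ is handled by the product inequality. Altogether,
$$\|g_{i+1}\|_{m-1}\le(1+C\|h_i\|_{C^2})\|g_i\|_{m-1}+C\|h_i\|_{m+1},$$
and we iterate.

(b) Write $g_\ell=X_\#(Eg)$ and $q_\ell=X_\#(\hat E\hat q)$. The map $X$ is uniformly bi-Lipschitz. The weights are uniformly Lipschitz and bounded above and below. They differ only by their normalization, so $|\hat E(y)-E(x)|\le C(|x-y|+\eta)$.

Let $\pi$ be an optimal coupling of $g$ and $\hat q$. The measure $(X\times X)_\#(\hat E(y)\pi)$ has quadratic cost at most $C\eta^2$ and second marginal $q_\ell$. Its first marginal is $\tilde g=X_\#(\tilde Eg)$, where $\tilde E(x)$ is the conditional mean of $\hat E(y)$ given $x$. Thus $\tilde g$ is bounded above and below, and $\|\tilde g-g_\ell\|_0\le C\eta$. Taylor expansion of $F$ about the first coordinate of the coupling gives (11). The bound on $W$ follows from (10) and the triangle inequality.

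(c) Put $H_\tau=h\circ(\mathrm{id}+\tau\nabla h)^{-1}$. Then
$$\frac d{d\tau}\int f\varrho_\tau=\int(\nabla f\cdot V_\tau+\alpha fH_\tau)\varrho_\tau-\alpha\gamma\int f\varrho_\tau\int H_\tau\varrho_\tau.$$
This is $O(\|h\|_1\|f\|_1)$, which proves the first claim. A change of variables gives $\|V_\tau-\nabla h\|_0+\|H_\tau-h\|_0\le C\|h\|_{C^2}\|h\|_1$. Replace $(V_\tau,H_\tau)$ by $(\nabla h,h)$, then replace $\varrho_\tau$ by $p$, and integrate in $\tau$. ∎

**Lemma 3 (Finite Time Stability).** Let $\mathcal H\subset C^2$ and fix $\lambda>0$. The flow (2) is globally well posed, and $\mathrm{MMD}(q(t),\hat p)$ is nonincreasing.

Now fix $T$, and compare the flow from $g$ with data $p$ to the scheme (3) at the same $\lambda$. If $\varepsilon+\eta+\mathrm{MMD}(\hat p,p)\to0$, then $u_\ell-u(\varepsilon\ell)\to0$ in $\mathcal H$, and $g_\ell-q(\varepsilon\ell)\to0$ in the bounded-Lipschitz norm. The convergence is uniform in $\varepsilon\ell\le T$ and $p\in\mathcal P$.

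*Proof.* Represent a state as $X_\#(e^{\alpha I}\hat q)$, normalized if $\gamma=1$. Then (2) is the ODE $\dot X=\nabla u(X)$, $\dot I=u(X)$ for continuous functions of the initial position, and (3) is its explicit Euler scheme.

Since $\mathcal H\subset C^2$, the maps $x\mapsto\kappa(x,\cdot)$ and $x\mapsto\nabla_x\kappa(x,\cdot)$ are Lipschitz into $\mathcal H$. On bounded sets, the critic is therefore a Lipschitz function of $\mu(\hat p)$ and of $q$ in the bounded-Lipschitz norm. So the vector field is Lipschitz on bounded sets.

Let $B\succeq0$ represent $\mathcal A_q$ on $\mathcal H$, and put $b=\mu(\hat p)-\mu(q)$. Then $\dot b=-B(B+\lambda)^{-1}b$, so $\|b\|_{\mathcal H}$ is nonincreasing. Hence $\|u\|_{\mathcal H}\le\|b(0)\|_{\mathcal H}/\lambda$, and solutions are global.

On $[0,T]$, the solution for $(g,p)$ is uniformly Lipschitz in the initial position. Along it, changing the data to $(\hat q,\hat p)$ changes the vector field by $O(\eta+\mathrm{MMD}(\hat p,p))$. The usual Gronwall estimate for the Euler scheme completes the proof. ∎

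## C Proofs

### Proof of Proposition 1

*The reference path.* Let $v(t)\in\mathcal V$ solve $A_{\bar q}v=p-\bar q=e^{-t}(p-g)$. Then $\partial_t\bar q=A_{\bar q}v$ and $\|v\|_1\le Ce^{-t}$. Also,
$$-\Delta v=\nabla\log\bar q\cdot\nabla v+\frac{p-\bar q}{\bar q}-\alpha\Big(v-\gamma\int v\bar q\Big).$$
Since $\beta-1>d/2$, multiplication by $\nabla\log\bar q\in H^{\beta-1}$ is bounded on $H^a$ for $0\le a\le\beta-1$. Bootstrapping gives $\|v\|_{\beta+1}\le Ce^{-t}$. For $\tilde v=P_Rv$, Sobolev embedding and Lemma 1(a) give
$$\|v\|_{C^3}+\|\tilde v\|_{C^3}\le Ce^{-t},\qquad\|v-\tilde v\|_1+R^{-m}\|\tilde v\|_{m+1}+\sqrt\lambda\,\|\tilde v\|_{\mathcal H}\le Ce^{-t}R^{-\beta}.\tag{13}$$

Put $\phi=u-\tilde v$ and $\Gamma(t)=e^{-t}+\|\phi\|_{C^2}$. We work on the largest interval $[0,t_*]\subset[0,T]$ on which $\int_0^t\|\phi\|_{C^2}\le1$.

*The Lyapunov function.* By the method of characteristics, $q=X_\#(e^{\alpha I}g)$, where now
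$$\dot X=\nabla u(X),\qquad\dot I=u(X)-\gamma\int u\,dq,\qquad X(0)=\mathrm{id},\quad I(0)=0.$$
Define $\bar X,\bar I$ in the same way from $v$ and $\bar q$. Positions are lifted to $\mathbb R^d$. Both $I$ and $\bar I$ are uniformly bounded. Set
$$D^2=\int\big(|X-\bar X|^2+\alpha(I-\bar I)^2\big)e^{\alpha\bar I}g,\qquad\mathcal T(F)=\int\big(\nabla F(\bar X)\cdot(X-\bar X)+\alpha F(\bar X)(I-\bar I)\big)e^{\alpha\bar I}g.$$
Cauchy–Schwarz and Taylor's formula for $(x,I)\mapsto F(x)e^{\alpha I}$ give
$$|\mathcal T(F)|\le CD\|F\|_1,\qquad\int F\,d(q-\bar q)=\mathcal T(F)+O(\|F\|_{C^2}D^2).\tag{14}$$

Differentiate $D^2$. Replacing $u(X),\nabla u(X)$ by their values at $\bar X$ costs $O(\Gamma D^2)$, and so does differentiating the weight. If $\gamma=1$, the mean terms contribute $O(\Gamma)\mathcal T(1)$. In that case the masses agree, so $\mathcal T(1)=O(D^2)$ by (14). With $z=\mu(\bar q)-\mu(q)$, (13) and (14) therefore give
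$$\tfrac12\tfrac d{dt}D^2=\mathcal T(u-v)+O(\Gamma D^2)=-\langle\phi,z\rangle_{\mathcal H}+O(\Gamma D^2+e^{-t}R^{-\beta}D).$$
By (1) and (2), $\dot z=-z+\lambda u$. Hence
$$\tfrac1{2\lambda}\tfrac d{dt}\|z\|_{\mathcal H}^2=-\lambda^{-1}\|z\|_{\mathcal H}^2+\langle\phi,z\rangle_{\mathcal H}+\langle\tilde v,z\rangle_{\mathcal H}.$$
In the sum, the terms $\langle\phi,z\rangle_{\mathcal H}$ cancel. Using (13) once more,
$$\tfrac d{dt}\mathcal E^2\le C\Gamma\mathcal E^2+Ce^{-t}R^{-\beta}\mathcal E.$$
Since $\mathcal E(0)=0$ and $\int\Gamma\le2$, we obtain $\mathcal E\le CR^{-\beta}$. By (14), $q$ is $CR^{-\beta}$-close to $\bar q$.

*The critic.* Subtracting the equations for $u$ and $v$ and testing with $\phi$ gives
$$\mathcal A_q(\phi,\phi)+\lambda\|\phi\|_{\mathcal H}^2=\int\phi\,d(\bar q-q)+\mathcal A_{\bar q}(v-\tilde v,\phi)+(\mathcal A_{\bar q}-\mathcal A_q)(\tilde v,\phi)-\lambda\langle\tilde v,\phi\rangle_{\mathcal H}.$$
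By Lemma 1(b), the left side is at least $(c-CR^{1+d/2-\beta})\|\phi\|_{(R)}^2$. By Lemma 1(b) and (13), the right side is at most $CR^{1-\beta}\|\phi\|_{(R)}$. For large $R$ we get $\|\phi\|_{(R)}\le CR^{1-\beta}$, and so
$$\int_0^{t_*}\|\phi\|_{C^2}\,dt\le CR^{2+d/2-\beta}\log R\le\tfrac12.$$
Therefore $t_*=T$. The three claims now follow from Lemma 1 and (13). ∎

### Proof of Theorem 2

Choose $\beta'$ with $d/2+2+2\nu+\sigma<\beta'<\beta$, and put $w_j=R_0^{1-\beta'}K^{-j(\beta+1)}$. Then
$$R_0^2R_j^{-\beta-1}\le w_j\le R_j^{1-\beta'}.\tag{15}$$
Let $g_{(j)}$ be the generated density at the end of stage $j$. Until Step 5, constants do not depend on $K$, $R_0$ or $j$. We choose $K$ first, then $R_0$ large in terms of $K$, and then $\varepsilon_0$ and $c$ small in terms of $R_0$.

**Step 0: The initial stage.** By (8), $\eta+\mathrm{MMD}(\hat p,p)\le Cc$. For small $\varepsilon_0$ and $c$, Proposition 1 and Lemma 3 show that the steps of stage 0 satisfy
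$$\varepsilon\|u_\ell\|_{C^2}\le\tfrac12,\qquad\sum\varepsilon\|u_\ell\|_{C^2}\le S_0,\qquad1+\sum\varepsilon\|u_\ell\|_{m+1}\le CR_0^{m+1-\beta}\log R_0\le R_0^mw_0,\tag{16}$$
with $S_0$ independent of $R_0$. We always use Lemma 2 with $S=S_0+1$.

By Lemma 2(a), $\|Q_{R_0}(g_{(0)}-p)\|_{-1}\le CR_0^{1-\beta}\log R_0$. For the finitely many low frequencies, note that $\|P_{R_0}y\|_{-1}\le C\|y\|_{*,R_0}$ by Lemma 1(a), and that $e^{-T_0}\le R_0^{-\beta}$. Proposition 1 and Lemma 3 then give $\|P_{R_0}(g_{(0)}-p)\|_{-1}\le CR_0^{-\beta}$. Hence $\|g_{(0)}-p\|_{-1}\le w_0$.

We now prove the following by induction on $j=1,\dots,J$, with constants $C_1,C_2\ge1$.

- (i) $\sum_{\text{stage }j}\varepsilon\|u_\ell\|_{(R_j)}\le C_1R_j^\nu w_{j-1}$.
- (ii) Each iterate of stage $j$ satisfies $\|g_\ell-g_{(j-1)}\|_{-1}\le C_2w_{j-1}$, and $\|Q_r(g_\ell-g_{(j-1)})\|_{-1}\le C_2(R_j/r)^{m'}w_{j-1}$ for $r\ge R_j$.
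- (iii) $\|g_{(j)}-p\|_{-1}\le w_j$.

Suppose that (ii) holds up to stage $j\ge0$. Adding the contribution of stage 0, given by (16) and Lemma 2(a), and summing a geometric series, we obtain for the iterates of stage $j$
$$\|Q_rg_\ell\|_{-1}\le CK^{\beta+1}(R_j/r)^{m'}w_j\qquad(r\ge R_j).\tag{17}$$

Fix $j$, and assume the claims for earlier stages. Write $R,T,\lambda$ for $R_j,T_j,\lambda_j$, and put $w=w_{j-1}$ and $\|\cdot\|_*=\|\cdot\|_{*,R}$. Number the iterates of this stage from $0$ to $L=T/\varepsilon$, so that $g_0$ now means $g_{(j-1)}$. Set
$$\Omega=C_1R^\nu w,\qquad\theta=R^{1+d/2}\Omega.$$
By (15) and the choice of $\beta'$, for large $R_0$ and every $j$,
$$R^\nu\theta\le C_1K^{\beta+1}R^{2+d/2+2\nu-\beta'}\le R^{-\sigma}.\tag{18}$$
By (8) and (15), $\|\hat p-p\|_*+\eta\le R^{-\beta-1}\le w\le\Omega$.

**Step 1: Nonlinear remainders.** Suppose that $\ell\le L$ and $\sum_{i<\ell}\varepsilon\|u_i\|_{(R)}\le\Omega$. By Lemma 1(a) and (18), the $C^2$ norms of all steps taken since stage 0 sum to at most $C\sum_{k\ge1}R_k^{-\sigma}\le1/2$. So Lemma 2 applies.

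Let $\varrho$ be one of $g_0,\dots,g_\ell$, or an intermediate density $\mathsf S_{\tau\varepsilon u_i}g_i$ with $i<\ell$. Lemma 2(c) gives $\|\varrho-p\|_{-1}\le C\Omega$. Lemma 2(a), (16) and (i) give
$$\|\varrho\|_{m-1}\le C\Big(R_0^mw_0+C_1\sum_{k=1}^jR_k^{m+\nu}w_{k-1}\Big)\le CR^m\Omega.\tag{19}$$
Splitting at frequency $R$,
$$\|\varrho-p\|_0\le R\|\varrho-p\|_{-1}+R^{1-m}\|\varrho\|_{m-1}+MR^{-\beta}\le CR\Omega.\tag{20}$$

Define three remainders by
$$y_i=(A_p-A_{q_i})u_i,\qquad q_{i+1}-q_i=\varepsilon(A_pu_i-y_i'),\qquad g_{i+1}-g_i=\varepsilon(A_pu_i-y_i'').$$
We claim that
$$\|y_i\|_*\le C\theta\|u_i\|_{(R)}\quad(i\le\ell),\qquad\|y_i'\|_*+\|y_i''\|_{-1}\le C\theta\|u_i\|_{(R)}\quad(i<\ell).\tag{21}$$
For $y_i$, the part $A_{g_i}-A_{q_i}$ is bounded by Lemmas 1(b) and 2(b). The remaining part is bounded by (20), since $\|(A_p-A_{g_i})u_i\|_{-1}\le C\|g_i-p\|_0\|u_i\|_{C^1}$. For $y_i''$, use Lemma 2(c), (20) and $\varepsilon\|u_i\|_{(R)}\le\Omega$. For $y_i'$, Taylor's formula with $h=\varepsilon u_i$ and Lemma 1 give
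$$\Big|\int f\,d(q_{i+1}-q_i)-\mathcal A_{q_i}(h,f)\Big|\le C\|f\|_{C^2}\int(|\nabla h|^2+h^2)\,dq_i\le C\theta\|h\|_{(R)}\|f\|_{(R)},$$
and we add the bound on $y_i$. None of the constants in this step depends on $C_1$.

**Step 2: The length of the path.** The embedding $\mathcal H\cap\mathcal V\subset\mathcal V$ is compact and dense. So there is a basis $(e_k)$ that is orthonormal for $\mathcal A_p$ and orthogonal in $\mathcal H$. Put $\omega_k=\lambda\|e_k\|_{\mathcal H}^2$.

Identify a function $u=\sum u^ke_k$ with the sequence $(u^k)$, and a functional $y$ with $(y^k)=(y(e_k))$. Then $A_p$ becomes the identity. In the conservative case, all functionals below vanish on constants. By (6),
$$\|u\|_{(R)}^2\asymp\sum\Big(1+\frac{\omega_k}T\Big)(u^k)^2,\qquad\|y\|_*^2\asymp\sum\frac{(y^k)^2}{1+\omega_k/T},\qquad\|y\|_{-1}^2\asymp\sum(y^k)^2.$$
Let $G$ and $E$ be the diagonal operators with entries $G_k=1/(1+\omega_k)$ and $E_k=1-\varepsilon G_k$, both in $[0,1]$. For $0\le i\le L$,
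$$\Big(1+\frac{\omega_k}T\Big)G_kE_k^i\le\frac1{1+\varepsilon i}+\frac1T,\qquad\Big(1+\frac{\omega_k}T\Big)(1-E_k^i)\le2.\tag{22}$$
Indeed, $\omega_kG_k\le1$, $E_k^i\le(1+\varepsilon iG_k)^{-1}$ and $1-E_k^i\le\min(1,TG_k)$. Up to a constant, (22) bounds the norms of $GE^i$ and $1-E^i$ as maps from $\|\cdot\|_*$ to $\|\cdot\|_{(R)}$.

Let $x_i=\hat p-q_i$. Equation (1) reads $u_i=G(x_i+y_i)$, and we have $x_{i+1}=x_i-\varepsilon u_i+\varepsilon y_i'$. Therefore
$$u_i=GE^ix_0+Gy_i+\varepsilon\sum_{i'<i}GE^{i-1-i'}(y_{i'}'-Gy_{i'}).\tag{23}$$
Put $b=p-g_0$. We have $\|b\|_{-1}\le w$, and $\|x_0-b\|_*\le CR^{-\beta-1}$ by Lemmas 1(b) and 2(b). Hence $\|x_0\|_*\le Cw$.

Let $\ell<L$ be as in Step 1, and put $\Sigma=\sum_{i\le\ell}\varepsilon\|u_i\|_{(R)}$, which includes the next step. The first bound in (22), multiplied by $\varepsilon$ and summed over $i<L$, is at most $C\log T\le CR^\nu$. Summing (23) and using (21), we get
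$$\Sigma\le C_0R^\nu(w+\theta\Sigma),$$
with $C_0\ge1$ independent of $C_1$. Take $C_1=2C_0$. By (18), $C_0R^\nu\theta\le1/2$ for large $R_0$, so $\Sigma\le\Omega$. Induction on $\ell$ proves (i). Step 1 now holds throughout the stage.

**Step 3: High frequencies.** Let $\Psi_\ell=\varepsilon\sum_{i<\ell}u_i$. Summing (23) gives
$$\Psi_\ell=(1-E^\ell)x_0+\varepsilon\sum_{i<\ell}\big[Gy_i+(1-E^{\ell-1-i})(y_i'-Gy_i)\big].$$
Since $\theta\Omega\le CR^{-\sigma}w$, (21) and (22) yield
$$\|\Psi_\ell-(1-E^\ell)x_0\|_{(R)}+\|g_\ell-g_0-A_p\Psi_\ell\|_{-1}\le CR^{-\sigma}w,\qquad\|\Psi_\ell\|_{(R)}\le Cw.\tag{24}$$
This proves the first part of (ii).

Let $r\ge R$ and $\tau=(R/r)^m\le1$. As $Q_r\chi_{r/2}=0$,
$$Q_rA_p\Psi_\ell=Q_rA_p(1-\chi_{r/2})\Psi_\ell+Q_r[A_p,\chi_{r/2}]\Psi_\ell.$$
By Lemma 1(a) and (c), this has $H^{-1}$ norm at most $C(\tau+1/r)w$. Together with (24), this gives one bound on $Q_r(g_\ell-g_0)$, and (19) gives another:
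$$\|Q_r(g_\ell-g_0)\|_{-1}\le Cw\min\{\tau+R^{-\sigma},\,R^\nu\tau\}\le2Cw\,\tau^{\sigma/(\sigma+\nu)}.$$
For the last inequality, use the first entry when $\tau\ge R^{-\sigma-\nu}$ and the second otherwise. This proves (ii). No earlier instance of (ii) was used, so $C_2$ does not depend on $j$.

**Step 4: Contraction.** By (24) and (22),
$$\|p-g_L\|_{-1}\le C\big(\|E^Lb\|_{-1}+R^{-\beta-1}+R^{-\sigma}w\big).\tag{25}$$
Distinguishing $\omega_k\le1$ from $\omega_k>1$ shows that $E_k^{2L}\le e^{-2TG_k}\le e^{-T}+\omega_k/T$.

Let $r=RK^{-1/3}$, so that $2r\le R$, and let $\psi=\chi_rA_p^{-1}P_rb$. By Lemma 1(a) and (c),
$$\|\psi\|_1\le Cw,\qquad\sqrt{\Lambda(R)}\,\|\psi\|_{\mathcal H}\le CK^{-m/3}w,\qquad\|b-A_p\psi\|_{-1}\le\|Q_rb\|_{-1}+Cw/r.$$
Splitting $b=A_p\psi+(b-A_p\psi)$ and using $T\ge K$, we obtain
$$\|E^Lb\|_{-1}\le C\|Q_rb\|_{-1}+C\big(e^{-K/2}+K^{-m/3}+1/r\big)w.$$
Since $r=K^{2/3}R_{j-1}$, (17) at stage $j-1$ gives
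$$\|Q_rb\|_{-1}\le MK^{(\beta+1)/3}R^{-\beta-1}+CK^{\beta+1-2m'/3}w.$$
Insert these bounds in (25), and use $w=K^{\beta+1}w_j$ and (15):
$$\frac{\|p-g_L\|_{-1}}{w_j}\le C\Big[K^{2(\beta+1-m'/3)}+K^{\beta+1}\big(e^{-K/2}+K^{-m/3}\big)\Big]+C_KR_0^{-\sigma},$$
where only $C_K$ depends on $K$. Since $m>m'>3(\beta+1)$, the first term is at most $1/2$ for large $K$. The second is then at most $1/2$ for large $R_0$. This proves (iii) and closes the induction.

**Step 5: Conclusion.** Constants may now depend on $K$ and $R_0$, so $w_{j-1}\le CR_j^{-\beta-1}$. The last bound in (9) is (17). Claims (ii) and (iii) give $\|g_\ell-p\|_{-1}\le CR_j^{-\beta-1}$. Lemma 2 and (10) then give the pointwise bounds and the bound on $W(q_\ell,p)$. Finally, with $R=R_j$,
$$\|g_\ell-p\|_a\le R^{a+1}\|g_\ell-p\|_{-1}+MR^{a-\beta}+\sum_{i\ge0}(2^{i+1}R)^{a+1}\|Q_{2^iR}\,g_\ell\|_{-1}\le CR^{a-\beta}.\qquad∎$$

### Proof of Theorem 1

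For the Matérn kernel, choose $\sigma$ small and then $\nu$ small. For the Gaussian kernel, choose $\nu$ slightly above $2$, then $\sigma$ small, and then $m$ large. In both cases (7) holds, and the constant schedule is admissible once $R_*$ is large enough.

Put $\lambda_*=\Lambda(R_*)$. Every $\lambda\le\lambda_*$ equals $\Lambda(R_0)$ for some $R_0\ge R_*$. Apply Theorem 2 with $\hat q=g$ and $\hat p=p$, so that (8) holds for all $J$. Let $\varepsilon\to0$. By Lemma 3, the pointwise bounds and (9) pass to $q(t)$ for all times $t$ in stage $j$. The definition of $T_j$ gives $R_j\asymp R(t)$ for large $j$. This proves the upper bounds.

For the lower bound, let $r=K'R_j$ with $K'\ge1$, and let $k=\lceil r\rceil$. The density $p=1+\frac12\langle k\rangle^{-\beta}\cos(kx_1)$ lies in $\mathcal P$. By (9),
$$\|q(t)-p\|_{-1}\ge\|Q_rp\|_{-1}-\|Q_rq(t)\|_{-1}\ge\big(c\,(K')^{-\beta-1}-C\,(K')^{-m'}\big)R_j^{-\beta-1}.$$
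Fix $K'$ large and use (10). ∎

### Proof of Theorem 3

Choose $\sigma$ and then $\nu$ small enough for (7). The annealed schedule is admissible for large $R_0$. Fix $K$, $R_0$ and $\varepsilon$ as in Theorem 2, and put $\rho=N^{1/(2\beta+d)}$.

By (12) and $d\ge3$, functions with $\|f\|_{(\rho)}\le1$ are bounded by $B=C\rho^{d/2-1}$. Their variances under $p/|p|$ are at most a constant $v$. As $\|\cdot\|_{*,\rho}$ is a Hilbert norm, $Z=\|\hat p-p\|_{*,\rho}$ satisfies $\mathbb EZ\le CB/\sqrt N$. Bousquet's inequality [22] states that, with probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{vx/N}+Bx/N\big).$$
With $x=\log N$, this gives $Z\le C'\rho^{d/2-1}/\sqrt N=C'\rho^{-\beta-1}$ for some $C'\ge1$.

Let $J\ge1$ be the largest integer with $C'\delta\le cR_J^{-\beta-1}$. If there is none, then $\delta$ is bounded below and $L=0$ works. Otherwise $R_J\le\rho$, so (8) holds on the event above by monotonicity of the dual norms. Maximality gives $R_J^{-\beta-1}\le C\delta$. Stop at the end of stage $J$, after $L=(T_0+KJ)/\varepsilon\le C\log N$ steps, and apply (9).

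The lower bound is the standard one (compare [9]); we recall it for the torus. Let $\Xi=\mathbb Z^d\cap[\rho,2\rho]^d$. For signs $\tau\in\{\pm1\}^\Xi$, put
$$p_\tau=1+c_0\rho^{-\beta-d/2}\sum_{\xi\in\Xi}\tau_\xi\cos(\xi\cdot x).$$
For small $c_0$ these densities lie in $\mathcal P$, and $N\,\mathrm{KL}(p_\tau,p_{\tau'})\le Cc_0^2\rho^d$. The Varshamov–Gilbert lemma gives $\exp(c\rho^d)$ sign vectors that pairwise differ in at least $|\Xi|/8$ places. The corresponding densities are separated by a constant multiple of $\rho^{a-\beta}$ in $H^a$, and by (10) of $\rho^{-\beta-1}$ in $W$. For small $c_0$, Fano's inequality [23, Chapter 2] shows that every estimator makes errors of these orders with probability bounded away from zero, for some $\tau$. ∎

### Proof of Theorem 4

The modulus of a function in $H^s$ need not lie in $H^s$. The next lemma provides a substitute.

**Lemma 4 (A Smooth Substitute for the Modulus).** Let $s>d/2+1$ be an integer. For each $f\in H^s$ there is $\varphi\in H^s$ with
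$$0\le\varphi\le C|f|,\qquad\int\varphi\ge\int|f|,\qquad\|\varphi\|_s\le C\|f\|_s.$$

*Proof.* For $x$ with $f(x)\ne0$, let $\rho$ be the first radius in $(0,1]$ at which $\rho^{s-d/2}\|f\|_{H^s(B(x,\rho))}=\sup_{B(x,\rho)}|f|$. If there is none, let $\rho=1$. Write $B=B(x,\rho)$ and $m_B=\sup_B|f|$. In both cases,
$$\rho^{s-d/2}\|f\|_{H^s(B)}\le m_B\le C\rho^{s-d/2}\|f\|_{H^s(B)}.$$
Rescaling to the unit ball and using $H^s\subset C^1$ gives $|\nabla f|\le Cm_B/\rho$ on $B$. So $|f|\ge m_B/2$ on a ball of radius $c\rho$ inside $B$. A standard bump $\varphi_B$ of height $m_B$ on that ball satisfies
$$0\le\varphi_B\le2|f|,\qquad\int\varphi_B\ge c\int_B|f|,\qquad\|\varphi_B\|_s\le Cm_B\rho^{d/2-s}\le C\|f\|_{H^s(B)}.$$
By Besicovitch's theorem, countably many of the balls $B$ cover $\{f\ne0\}$ with bounded overlap. Since $s$ is an integer, the sum of their bumps converges in $H^s$, with squared norm at most $C\sum_B\|f\|_{H^s(B)}^2\le C\|f\|_s^2$. A constant multiple of this sum is the required $\varphi$. ∎

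Lemma 3 applies, since $\mathcal H=H^s\subset C^2$. Let $B\succeq0$ represent $\mathcal A_{q(t)}$ on $\mathcal H$, and put $\Pi=\lambda(B+\lambda)^{-1}$, so that $0\preceq\Pi\preceq1$. Set
$$z=e^{-t}\mu(\hat q)+(1-e^{-t})\mu(\hat p)-\mu(q).$$
Then $z(0)=0$ and $\mathrm{MMD}(q,\bar q)\le\|z\|_{\mathcal H}+\delta$. By (1) and (2),
$$\dot z=-z+\lambda u=-(1-\Pi)z+e^{-t}\,\Pi\big(\mu(\hat p)-\mu(\hat q)\big).$$
With $f=\Pi(\mu(p)-\mu(g))$, it follows that
$$\tfrac d{dt}\|z\|_{\mathcal H}\le e^{-t}\big(\|f\|_{\mathcal H}+\delta\big).\tag{26}$$

Put $f_0=f-\gamma\int f\,dq$, so that $\|f_0\|_{\mathcal H}\le C\|f\|_{\mathcal H}$. Let $\varphi$ be given by Lemma 4 for $f_0$. We have $\bar q(t)\ge c(t)$, where $c(t)=e^{-t}/M$ in general and $c(t)=1/M$ if $p\ge1/M$. By the definition of $f$,
$$Y^2:=\|f\|_{\mathcal H}^2+\frac{\mathcal A_q(f,f)}\lambda=\int f_0\,(p-g)\le\frac M{c(t)}\int\varphi\,\bar q\le\frac C{c(t)}\Big(\int|f_0|\,dq+\|f\|_{\mathcal H}\big(\|z\|_{\mathcal H}+\delta\big)\Big).$$
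The mass of $q$ stays bounded, because $1\in\mathcal H$ and $\mathrm{MMD}(q,\hat p)$ is nonincreasing. Hence
$$\int|f_0|\,dq\le C\sqrt{\mathcal A_q(f,f)/\alpha}\le C\sqrt{\lambda/\alpha}\;Y.$$
This is the only place where the reaction is used. We obtain $\|f\|_{\mathcal H}\le Y\le C(\|z\|_{\mathcal H}+\delta)/c(t)$, and (26) becomes
$$\tfrac d{dt}\|z\|_{\mathcal H}\le\frac{Ce^{-t}}{c(t)}\big(\|z\|_{\mathcal H}+\delta\big).$$
Also, $\mathrm{MMD}(q(t),p)\le e^{-t}\mathrm{MMD}(g,p)+\|z\|_{\mathcal H}+\delta$.

If $p\ge1/M$, Gronwall's lemma gives $\|z\|_{\mathcal H}\le C\delta$ for all $t$. This is the claim with $\vartheta=1$.

In general it gives $\|z\|_{\mathcal H}\le\delta e^{C't}$. Put $\vartheta=1/(1+C')$ and $t_*=\vartheta\log(1/\delta)$, so that $\delta e^{C't_*}=e^{-t_*}=\delta^\vartheta$. The claim follows for $t\le t_*$. For $t>t_*$, it follows from the bound at $t_*$ and the monotonicity of $\mathrm{MMD}(q(t),\hat p)$. ∎
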